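\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Curvature Bounds\\ for String Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chong, Pezeshki, and Moran bounded the performance of the greedy
strategy for a string submodular function in terms of its total backward
and total forward curvatures. We prove both bounds in a few lines from one
observation: each greedy gain is an upper bound on every later gain. The
forward bound then needs the curvature at only one stage, which makes the
proof simpler and the result strictly stronger. For the backward bound, our
proof shortens the classical contraction argument but does not replace it.
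We also show that the published finite-horizon backward bound can fail when
the curvature exceeds twice the horizon, and we prove a version that is
exact for every value of the curvature. A similar short argument covers
string-matroid constraints.
\end{abstract}

\section{Introduction}

\subsection{Background}
Suppose that actions from a set $\bbA$ are taken one after another, and that
the reward depends on their order. The reward is then a function
$f:\bbA^*\to\bbR$ on the finite strings over $\bbA$, and planning over a
horizon $K\geq1$ is the problem
\begin{align}
\begin{array}{l}
\text{maximize } f(M)\\
\text{subject to } M\in\bbA^*,\ |M|\leq K.
\end{array}
\label{problem}
\end{align}
The greedy strategy builds a string $G_K$ by always taking an action of
largest immediate gain. Zhang \emph{et al.}~\cite[Theorem~1]{zhang} compared
$G_K$ with an optimal string $O$ when $f$ is string submodular. Write
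\[
\beta(t)=\frac1t\left(1-\left(1-\frac tK\right)^K\right),\qquad t>0.
\]
Their main theorem asserts that
\begin{align}
\frac{f(G_K)}{f(O)}&\geq\beta(\sigma(O))>\frac{1-e^{-\sigma(O)}}{\sigma(O)},
\label{oldback}\\
\frac{f(G_K)}{f(O)}&\geq1-\max_{1\leq i\leq K-1}\epsilon(G_i),
\label{oldfor}
\end{align}
where $\sigma(\cdot)$ and $\epsilon(\cdot)$ are the backward and forward
curvatures recalled in Section~II. Our aim is to prove this theorem with as
little work as possible.

\subsection{Related Work}
For set functions, Nemhauser \emph{et al.}~\cite{nwf} obtained the factor
$1-e^{-1}$ under a cardinality constraint, and Fisher
\emph{et al.}~\cite{fnw} obtained $1/2$ under a matroid constraint. The
usual proof of the first result bounds the distance to the optimum by $K$
times the next greedy gain, and concludes that this distance shrinks
geometrically. Conforti and Cornu\'ejols~\cite{cc} refined both factors using
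curvature, and Vondr\'ak~\cite{vondrak} studied curvature with respect to the
optimum. Streeter and Golovin~\cite{sg} and Alaei \emph{et al.}~\cite{alaei}
carried the factor $1-e^{-1}$ over to strings.

The proof in~\cite{zhang} first selects an action of $O$ with at least
average gain. For~\eqref{oldback}, it then unrolls an inhomogeneous
recurrence, sums a geometric series, and takes a monotone limit in $K$.
For~\eqref{oldfor}, it applies the forward curvature at every stage and adds
the results. Liu \emph{et al.}~\cite{liu} solve the same recurrence under
hypotheses that involve only strings of length at most $K$. Van Over
\emph{et al.}~\cite{vanover} give short proofs of computable bounds of the
forward type, in which the curvature is again measured at every stage.

The closest recent arguments concern set functions. Chen and
Kuhnle~\cite[Theorem~1]{ck} derive the same recurrence compactly, and they
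fall back on the first greedy step when the curvature exceeds $K$. Neagu
\emph{et al.}~\cite{neagu} deduce many guarantees from one recursion lemma.
For curvature $s$ they track the gap $f(O)-sf(G_i)$, which they attribute
to~\cite{cc}. We use both this gap and the fallback of~\cite{ck}.

\subsection{Contributions}
Section~III contains the proof, which uses only the definitions. It selects
no action of $O$, sums no series, and takes no limit.

For~\eqref{oldfor}, the argument differs from the earlier ones. Greedy gains
are well known to be nonincreasing, so the last one is at most their
average. A single use of the curvature, at $G_{K-1}$, therefore suffices.
The proof becomes one line, and the maximum disappears from the bound.

For~\eqref{oldback}, the saving is modest. We remove the steps just listed,
but what remains is the classical contraction of~\cite{nwf,cc}, and we have
not found a simpler principle to replace it. Proposition~\ref{needed} shows
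that the shortcut used for~\eqref{oldfor} is unavailable here: the curvature
hypothesis cannot be dropped at any one of $G_1,\ldots,G_{K-1}$.

Section~IV treats string-matroids without the inductively constructed
permutation of~\cite[Theorem~3]{zhang}. Section~V shows that~\eqref{oldback}
needs a correction for large $\sigma(O)$. It also shows that our statement
loses nothing: it is exact, and it implies the published guarantee for all
values of $K$ and $\sigma(O)$ at which that guarantee is valid.

\section{String Submodularity, Curvature, and Strategies}

\subsection{String Submodularity}
The definitions are those of~\cite{zhang}. We write $M\oplus N$ for
concatenation, $\varnothing$ for the empty string, and $M\preceq N$ when $M$
is a prefix of $N$. An action is identified with a string of length one. The
\emph{gain} of $N$ after $M$ is
\[
\Delta(N\mid M)=f(M\oplus N)-f(M).
\]
It is the sum of the gains of the actions of $N$, appended one at a time.
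We normalize $f(\varnothing)=0$, and call $f$ \emph{string submodular} if
\[
0\leq\Delta(a\mid N)\leq\Delta(a\mid M)
\quad\text{for all }a\in\bbA,\ M\preceq N.
\]
The first inequality is \emph{prefix monotonicity}, and the second is the
\emph{diminishing-return} property. We call $f$ \emph{postfix monotone} if
$f(M\oplus N)\geq f(N)$ for all $M$ and $N$.

\subsection{Curvature}
The total backward and forward curvatures with respect to a string $M$ are
\begin{align*}
\sigma(M)&=\max_{0<|N|\leq K}\left\{1-\frac{f(N\oplus M)-f(M)}{f(N)}\right\},\\
\epsilon(M)&=\max_{0<|N|\leq K}\left\{1-\frac{f(M\oplus N)-f(M)}{f(N)}\right\}.
\end{align*}
The \emph{total curvatures} $\sigma$ and $\epsilon$ are the maxima of the
same two expressions over all strings $M$ and all single actions $N$. Ratios
with zero denominator are omitted. As in~\cite{zhang}, all maxima are assumed
to exist.

\subsection{Strategies}
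An \emph{optimal strategy} $O$ is a solution of~\eqref{problem}. A string
$G_K$ with prefixes $G_0=\varnothing,G_1,\ldots,G_K$ is \emph{greedy} if, for
$0\leq i<K$,
\[
d_i:=f(G_{i+1})-f(G_i)=\max_{a\in\bbA}\Delta(a\mid G_i).
\]

We assume $f(O)>0$, since otherwise every feasible string is optimal. Some
action of $O$ then has positive gain, and hence positive value on its own.
Thus $f(G_i)\geq f(G_1)>0$ for $i\geq1$. Taking $N=G_i$ in the definition of
$\sigma(O)$, and $N=O$ in that of $\epsilon(G_i)$, gives
\begin{align}
\Delta(O\mid G_i)&\geq f(O)-\sigma(O)f(G_i),\label{back}\\
\Delta(O\mid G_i)&\geq(1-\epsilon(G_i))f(O)\label{for}
\end{align}
for $1\leq i\leq K$. For $i=0$ both are equalities.

\section{Uniform Structure}

In this section every string of length at most $K$ is feasible.

\begin{Theorem}\label{main}
Let $f$ be string submodular, $O$ optimal, and $G_K$ greedy. Put
$s=\min\{\sigma(O),K\}$.
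\begin{itemize}
\item[(i)] If $\sigma(O)>0$, then
\begin{align*}
f(G_K)&\geq\frac1s\left(1-\left(1-\frac sK\right)^K\right)f(O)\\
&>\frac{1-e^{-\sigma(O)}}{\sigma(O)}\,f(O).
\end{align*}
Otherwise $G_K$ is optimal.
\item[(ii)] $f(G_K)\geq(1-\epsilon(G_{K-1}))f(O)$.
\end{itemize}
\end{Theorem}

\begin{IEEEproof}
Once $G_i$ has been played, no later action can gain more than $d_i$: if
$G_i\preceq M$, then $\Delta(a\mid M)\leq\Delta(a\mid G_i)\leq d_i$. Applying
this to the later greedy actions, and to the at most $K$ actions of $O$,
gives
\begin{equation}
d_0\geq\cdots\geq d_{K-1}\geq0,\qquad \Delta(O\mid G_i)\leq Kd_i.
\label{cap}
\end{equation}

(i) Let $0<\sigma(O)\leq K$, and put $r_i=f(O)-sf(G_i)$. By~\eqref{back}
and~\eqref{cap} we have $r_i\leq Kd_i$, so
\[
r_{i+1}=r_i-sd_i\leq(1-s/K)\,r_i.
\]
Since $0\leq1-s/K<e^{-s/K}$, we get the claim in the form
\[
f(O)-sf(G_K)\leq(1-s/K)^Kf(O)<e^{-s}f(O).
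\]

(ii) By~\eqref{for} and~\eqref{cap},
\[
(1-\epsilon(G_{K-1}))f(O)\leq\Delta(O\mid G_{K-1})\leq Kd_{K-1}\leq f(G_K).
\]

The two extreme cases of (i) remain. If $\sigma(O)\leq0$,
then~\eqref{back} lets the last chain start from $f(O)$. If $\sigma(O)>K$,
then~\eqref{cap} with $i=0$ gives
$f(G_K)\geq d_0\geq f(O)/K>f(O)/\sigma(O)$, and $\beta(K)=1/K$.
\end{IEEEproof}

Part~(ii) implies~\eqref{oldfor}. Part~(i) is exactly~\eqref{oldback} when
$0<\sigma(O)\leq K$, and Corollary~\ref{range} compares the two for larger
curvature. The bounds in terms of the total curvatures follow by the
reduction used in~\cite{zhang}, which we include for completeness.

\begin{Corollary}
In the setting of Theorem~\ref{main}, we have $f(G_K)\geq(1-\epsilon)f(O)$.
If $f$ is also postfix monotone, then $G_K$ is optimal when $\sigma=0$, and
otherwise
\[
f(G_K)\geq\beta(\sigma)f(O)>\frac{1-e^{-\sigma}}{\sigma}f(O).
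\]
\end{Corollary}

\begin{IEEEproof}
Taking $M=\varnothing$ shows that $\sigma,\epsilon\geq0$. Prefix monotonicity
gives $\epsilon\leq1$, and postfix monotonicity gives $\sigma\leq1$. Under
the respective hypothesis, appending an action $a$ adds at least
$(1-\epsilon)f(a)$ and prepending it adds at least $(1-\sigma)f(a)$, even if
$f(a)=0$. By diminishing returns, the values of the actions of a string $N$
sum to at least $f(N)$. Attaching $N$ one action at a time therefore shows
that $\epsilon(M)\leq\epsilon$ and $\sigma(M)\leq\sigma$. The first claim
follows from Theorem~\ref{main}(ii). For the second, \eqref{back} holds with
$\sigma$ in place of $\sigma(O)$, so the proof of (i) applies with
$s=\sigma$.
\end{IEEEproof}

\section{Non-uniform Structure}

A nonempty family $I\subseteq\bbA^*$ defines a
\emph{string-matroid}~\cite{zhang} if it has two properties. First, it is
closed under deleting entries. Second, whenever $M,N\in I$ and $|M|<|N|$,
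some entry $a$ of $N$ satisfies $M\oplus a\in I$.

Let $K$ be the largest length in $I$, and let $O$ maximize $f$ over $I$, with
$f(O)>0$. The greedy gain $d_i$ is now a maximum over the actions $a$ with
$G_i\oplus a\in I$. Each single action of $O$ lies in $I$, so $f(G_1)>0$, and
\eqref{back} and~\eqref{for} still hold.

The next result is~\cite[Theorem~4]{zhang}. We prove it by the sorted
comparison that Rado, Gale, and Edmonds used for additive
weights~\cite{rado,gale,edmonds}.

\begin{Theorem}
If $f$ is string submodular, then
\begin{itemize}
\item[(i)] $f(G_K)\geq f(O)/(1+\sigma(O))$,
\item[(ii)] $f(G_K)\geq(1-\epsilon(G_K))f(O)$.
\end{itemize}
\end{Theorem}

\begin{IEEEproof}
Append $O$ to $G_K$, and sort the gains of its $n\leq K$ entries as
$w_0\geq\cdots\geq w_{n-1}$. Fix $i<n$. The entries that earned
$w_0,\ldots,w_i$, kept in their original order, form a string of $I$ longer
than $G_i$. One of them, say $a$, therefore satisfies $G_i\oplus a\in I$. It
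earned at least $w_i$ after an extension of $G_i$, so
$w_i\leq\Delta(a\mid G_i)\leq d_i$. Summing gives
$\Delta(O\mid G_K)\leq f(G_K)$. Now apply~\eqref{back} and~\eqref{for} with
$i=K$.
\end{IEEEproof}

\section{Examples}

We return to the uniform structure. Nothing in this section is needed for
the proofs above. Each function is specified by its gains, which lie in
$[0,1]$ and do not increase when the prefix is extended, so each is string
submodular. In every example $O=(o,\ldots,o)$ has length $K$ and value $K$,
and is therefore optimal, while $G_K=(g,\ldots,g)$ is greedy.

\subsection{Forward Curvature}
Let $K\geq3$ and $\bbA=\{g,o\}$. Let every action gain $0$ after a string
that begins with $(g,o)$, and $1$ after any other string. Then
$\epsilon(G_1)=1-1/K$, attained at $N=O$, while $\epsilon(G_{K-1})=0$.
Thus~\eqref{oldfor} guarantees only the ratio $1/K$, whereas
Theorem~\ref{main}(ii) shows that $G_K$ is optimal.

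Here $\Delta(O\mid G_1)<\Delta(O\mid G_2)$. So diminishing returns for single
actions does not extend to whole strings, contrary to a remark
in~\cite[Section~II-A]{zhang}. We have used it only for single actions.

\subsection{Backward Curvature}
Given $1=c_0\geq c_1\geq\cdots\geq0$, put $x_m=c_0+\cdots+c_{m-1}$. On
$\bbA=\{g,o\}$, let every action gain $c_m$ after a string whose initial run
of $g$'s has length $m$. For such a string $N$,
\begin{equation}
\begin{aligned}
f(N)&=x_m+(|N|-m)c_m,\\
f(O)-\Delta(O\mid N)&=K(1-c_m).
\end{aligned}
\label{family}
\end{equation}
Recall that $\sigma(O)$ is the largest value of
$(f(O)-\Delta(O\mid N))/f(N)$ over $0<|N|\leq K$. We choose geometrically
decreasing gains, as in the tight examples for sets~\cite{nwf,cc}.

\begin{Proposition}\label{tight}
For every $K\geq1$ and $t>0$, there is an instance with $\sigma(O)=t$ and
$f(G_K)=\beta(\min\{t,K\})f(O)$.
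\end{Proposition}

\begin{IEEEproof}
If $t\leq K$, take $c_m=(1-t/K)^m$ for $m\geq1$. Then
$K(1-c_m)=tx_m\leq tf(N)$, with equality at $N=G_1$. Hence $\sigma(O)=t$, and
$f(G_K)=x_K=K\beta(t)$.

If $t>K$, take three actions $o,g,z$ with weights $1,1,K/t$. Let an action
gain its weight if all earlier actions are $o$, and $0$ otherwise. Then
$f(O)-\Delta(O\mid N)$ is $0$ if $N$ contains only $o$'s, and is $K$
otherwise. The least value of a nonempty string is $f(z)=K/t$. Hence
$\sigma(O)=t$, and $f(G_K)=1=K\beta(K)$.
\end{IEEEproof}

\begin{Corollary}\label{range}
Let $t>0$. If $K\geq3$ is odd and $t>2K$, then $f(G_K)\geq\beta(t)f(O)$ fails
for some instance with $\sigma(O)=t$. For all other $K$ and $t$, it follows
from Theorem~\ref{main} for every instance with $\sigma(O)=t$.
\end{Corollary}

\begin{IEEEproof}
Only $t>K$ needs discussion. By Theorem~\ref{main} and
Proposition~\ref{tight}, the inequality holds for all instances exactly when
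$K\beta(t)\leq1$. With $q=1-t/K<0$, we have $K\beta(t)=(1-q^K)/(1-q)$. This
exceeds $1$ exactly when $q^{K-1}>1$, that is, when $K\geq3$ is odd and
$q<-1$.
\end{IEEEproof}

For instance, when $K=3$ and $\sigma(O)=12$, the bound~\eqref{oldback} would
give $f(G_3)\geq\frac73f(O)$. The purely numerical second inequality
of~\eqref{oldback} can also fail beyond $K$, as it does for $K=2$ and
$\sigma(O)=4$. The exponential guarantee for $f(G_K)$ holds for every
$\sigma(O)>0$, by Theorem~\ref{main}.

Finally, the backward bound depends on the curvature at every intermediate
greedy prefix.

\begin{Proposition}\label{needed}
Let $0<s<K$ and $1\leq j<K$. There is an instance with
$f(G_K)<\beta(s)f(O)$ in which $\Delta(O\mid N)\geq f(O)-sf(N)$ for every
$N\neq G_j$ of length at most $K$.
\end{Proposition}

\begin{IEEEproof}
Put $q=1-s/K$. Define recursively
\[
c_m=1-sx_m/K-\theta\,\mathbf 1_{\{m=j\}},\qquad0\leq m\leq K,
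\]
and let $c_m=c_K$ for $m>K$. At $\theta=0$ we have $c_m=q^m$ for $m\leq K$.
By continuity, some $\theta>0$ gives $1=c_0>\cdots>c_K>0$ and
$K\theta\leq sc_j$. By~\eqref{family}, the required inequality reads
\[
sx_m+K\theta\,\mathbf 1_{\{m=j\}}\leq sx_m+s(|N|-m)c_m.
\]
This holds unless $m=j=|N|$, that is, unless $N=G_j$. On the other hand,
$x_{m+1}=1+qx_m-\theta\,\mathbf 1_{\{m=j\}}$, so
$f(G_K)=K\beta(s)-\theta q^{K-1-j}<\beta(s)f(O)$.
\end{IEEEproof}

\section{Conclusion}
Both total-curvature bounds of~\cite{zhang} follow from the fact that a
greedy gain bounds all later gains. The last stage alone gives a stronger
forward bound. The classical contraction gives the backward bound, which is
exact once the curvature is truncated at $K$.

\begin{thebibliography}{99}

\bibitem{zhang}
Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, and W.~Moran, ``String submodular
functions with curvature constraints,'' \emph{IEEE Transactions on Automatic
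Control}, vol.~61, no.~3, pp.~601--616, 2016; arXiv:1303.3018.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of
approximations for maximizing submodular set functions---I,''
\emph{Mathematical Programming}, vol.~14, pp.~265--294, 1978.

\bibitem{fnw}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of
approximations for maximizing submodular set functions---II,''
\emph{Mathematical Programming Study}, vol.~8, pp.~73--87, 1978.

\bibitem{cc}
M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the
greedy algorithm: Tight worst-case bounds and some generalizations of the
Rado--Edmonds theorem,'' \emph{Discrete Applied Mathematics}, vol.~7, no.~3,
pp.~251--274, 1984.

\bibitem{vondrak}
J.~Vondr\'ak, ``Submodularity and curvature: The optimal algorithm,''
\emph{RIMS K\^oky\^uroku Bessatsu}, vol.~B23, pp.~253--266, 2010.

\bibitem{sg}
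M.~Streeter and D.~Golovin, ``An online algorithm for maximizing submodular
functions,'' in \emph{Proc. Neural Information Processing Systems}, 2008,
pp.~1577--1584.

\bibitem{alaei}
S.~Alaei, A.~Makhdoumi, and A.~Malekian, ``Maximizing sequence-submodular
functions and its application to online advertising,'' arXiv:1009.4153.

\bibitem{liu}
Y.~Liu, E.~K.~P. Chong, and A.~Pezeshki, ``Bounding the greedy strategy in
finite-horizon string optimization,'' arXiv:1503.07511, 2015.

\bibitem{vanover}
B.~Van~Over, B.~Li, E.~K.~P. Chong, and A.~Pezeshki, ``A performance bound
for the greedy algorithm in a generalized class of string optimization
problems,'' arXiv:2409.05020, 2024.

\bibitem{ck}
Y.~Chen and A.~Kuhnle, ``Curvature beyond positivity: Greedy guarantees for
arbitrary submodular functions,'' arXiv:2605.07902, 2026.

\bibitem{neagu}
R.-M. Neagu, S.~Pemmaraju, and B.~Adhikari, ``Unified weakly modular function
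guarantees,'' arXiv:2612.22912, 2026.

\bibitem{rado}
R.~Rado, ``Note on independence functions,'' \emph{Proceedings of the London
Mathematical Society (3)}, vol.~7, pp.~300--320, 1957.

\bibitem{gale}
D.~Gale, ``Optimal assignments in an ordered set: An application of matroid
theory,'' \emph{Journal of Combinatorial Theory}, vol.~4, pp.~176--180, 1968.

\bibitem{edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical
Programming}, vol.~1, pp.~127--136, 1971.

\end{thebibliography}

\end{document}
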